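\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{What the level sets of a parabolic SPDE reveal about the diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we determine what can be learned about the diffusion function $\sigma$ in the stochastic heat equation $Lu=\sigma(u)\dot W$, driven by space-time white noise, when only the sign of $u-a$ is observed, for one path and on a bounded window. If the path crosses the level $a$, then this black and white picture determines the two numbers $\sigma'(a)$ and $\sigma(a)\sigma''(a)$ almost surely. It determines nothing else: smooth coefficients that share these two numbers produce pictures with mutually absolutely continuous laws. The same classification holds for any finite set of thresholds. Thus quantized data identify the slope of $\sigma$ at every threshold that is crossed, but no value of $\sigma$.
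\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In this article, we study the identification of $\sigma$ in the equation $Lu=\sigma(u)\dot W$ when the values of the solution are hidden, and one only sees where $u$ lies above a level $a$ and where it lies below. Here $L=\partial_t-\frac12\partial_x^2$ and $\dot W$ is a space-time white noise. The question is suggested by the work of Andersson, Avelin, Garino, Ilmonen and Viitasaari \cite{AAGIV}. Their predictor is a conditional expectation given $u(x_0,t_0)$, so it recovers $\sigma(a)$ by averaging a local statistic over the level set $\{u=a\}$. That statistic is computed from the values of $u$ next to the level set. It is natural to ask how much of the information is carried by the level set itself. This is also all that is recorded by a sensor with finitely many output values, however fine its resolution in space and time.

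The known methods for recovering the noise intensity of an SPDE use the sizes of increments; besides \cite{AAGIV}, see \cite{BT,Chong,PT}. Level sets of non-linear stochastic heat equations have been studied through their Hausdorff dimensions and hitting probabilities \cite{DKN,DNP}, and through the local time of $t\mapsto u(x,t)$ \cite{BN}. The exponents found there are those of the Gaussian equation, and so they do not distinguish between non-degenerate coefficients. For scalar diffusions, level crossings were used to approximate local times and to do statistics in \cite{Azais,FZ}. In that case, however, a level set on a bounded time interval identifies nothing about the diffusion function, see Section~\ref{sec:examples}.

We show that for the heat equation a level set identifies exactly two numbers, namely $\sigma'(a)$ and $\sigma(a)\sigma''(a)$. We are not aware of earlier results on either the equivalence or the singularity of the laws of these sets. The two numbers are read from a small asymmetry between upward and downward moves of the solution. To show that there is no third number, we steer the solution of one equation, at finite cost, so that its level sets coincide with those of the other. This is possible although the laws of the solutions themselves are in general not equivalent.

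Several of our tools come from earlier work. Comparing equations through a feedback drift and Girsanov's theorem is the method of generalized couplings, see \cite{KS} and, for the heat equation, \cite{Han}. The new feature here is a gain that blows up on the level set. The asymmetry is computed by the Malliavin--Stein argument that Nourdin and Peccati \cite{NP} used for one-term Edgeworth expansions. Our small ball bounds start from the one-step approximation of Fournier and Printems \cite{FP}.

Section~\ref{sec:main} contains the main results and Section~\ref{sec:examples} some examples. Auxiliary estimates are collected in Section~\ref{sec:prel}. The two main theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\section{The two invariants of a level set}\label{sec:main}

Fix $T>0$. On $\R\times[0,T]$ we consider the continuous mild solution of
\begin{equation}\label{eq:spde}
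Lu=\sigma(u)\dot W,\qquad u(\cdot,0)=u_0,\qquad L=\partial_t-\tfrac12\partial_x^2 .
\end{equation}
We call $(\sigma,u_0)$ \emph{admissible} if both functions are bounded and Lipschitz and $\inf\sigma>0$. The observation window $Q\subset\R\times(0,T)$ is a fixed compact rectangle with non-empty interior $Q^\circ$. It may be arbitrarily small. Given thresholds $a_1<\dots<a_n$, the observation is
\[
\mathsf S(u)=\big(\sgn(u-a_1),\dots,\sgn(u-a_n)\big)\in L^1(Q;\R^n).
\]
We say that $u$ \emph{crosses} $a$ if $\min_Qu<a<\max_Qu$.

A heuristic count suggests what to expect. Replacing $u-a$ by $\lambda(u-a)$, with $\lambda>0$, does not change the sign, and it replaces $\sigma(a+y)$ by $\lambda\sigma(a+y/\lambda)$. So one level can only reveal quantities that are invariant under this scaling, such as $\sigma(a)^{j-1}\sigma^{(j)}(a)$. Now divide $Q$ into $r^{-3}$ boxes of size $r\times r^2$. About $r^{-5/2}$ of them meet the level set, and in those $|u-a|\approx r^{1/2}$. A perturbation of $\sigma(a+y)$ of order $|y|^s$ should alter the picture in each such box by $r^{s/2}$. The total information is then $r^{s-5/2}$, which diverges as $r\to0$ for $s=1,2$ but not for $s=3$. This leaves the pair
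\[
\mathcal J_\sigma(a):=\big(\sigma'(a),\ \sigma(a)\sigma''(a)\big).
\]
Our first main result says that this pair can indeed be recovered.

\begin{theorem}\label{thm:id}
There is a Borel map $\Lambda:L^1(Q)\to\R^2$ with the following property. For every admissible $(\sigma,u_0)$ and every $a\in\R$ near which $\sigma$ is of class $C^3$,
\[
\Lambda\big(\sgn(u-a)\big)=\mathcal J_\sigma(a)\qquad\text{almost surely on the event that $u$ crosses $a$.}
\]
\end{theorem}

\begin{remark}
The map $\Lambda$ does not depend on $\sigma$, $u_0$ or $a$. It is built from iterated limits of explicit statistics, see Section~\ref{sec:decomp1}.
\end{remark}

The second main result says that nothing more can be recovered. It requires no smoothness.

\begin{theorem}\label{thm:eq}
Let $u$ and $\tilde u$ solve \eqref{eq:spde} with admissible $(\sigma,u_0)$ and $(\tilde\sigma,\tilde u_0)$. Put $\lambda_i=\tilde\sigma(a_i)/\sigma(a_i)$, and suppose that, for some $s>5/2$,
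\begin{equation}\label{eq:contact}
\tilde\sigma(a_i+\lambda_iy)-\lambda_i\sigma(a_i+y)=O(|y|^s)\quad\text{as }y\to0,\qquad i=1,\dots,n.
\end{equation}
Then the laws of $\mathsf S(u)$ and $\mathsf S(\tilde u)$ are mutually absolutely continuous. Moreover, for every $\eps>0$ one can couple $u|_Q$ with a random element $v$ of $C(Q)$, whose law is absolutely continuous with respect to that of $\tilde u|_Q$, in such a way that
\[
\PP\big(\sgn(v(z)-a_i)=\sgn(u(z)-a_i)\text{ for all }z\in Q\text{ and all }i\big)\ge1-\eps .
\]
\end{theorem}

Together the two theorems classify the laws of the observation.

\begin{corollary}\label{cor}
Let $(\sigma,u_0)$ and $(\tilde\sigma,\tilde u_0)$ be admissible, with $\sigma$ and $\tilde\sigma$ of class $C^3$ near the thresholds. The laws of $\mathsf S(u)$ and $\mathsf S(\tilde u)$ are equivalent if and only if $\mathcal J_\sigma(a_i)=\mathcal J_{\tilde\sigma}(a_i)$ for all $i$. If equality fails at $a_i$, then the two laws conditioned on crossing $a_i$ are mutually singular.
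\end{corollary}

\begin{proof}
By Taylor's formula, equality of the invariants gives \eqref{eq:contact} with $s=3$. The rest follows from Theorem~\ref{thm:id}, provided that $a_i$ is crossed with positive probability. By Theorem~\ref{thm:eq} with $\tilde\sigma=\sigma$, it suffices to check this for one initial condition. The stochastic convolution has a variance bounded independently of $u_0$. Hence a large multiple of $\tanh(x-x_0)$ will do, where $x_0$ is the spatial midpoint of $Q$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Scalar diffusions}
Let $dX=\sigma(X)dB$, with $\sigma\in C^1_b$ and $\inf\sigma>0$. Then $\int_a^{X}dy/\sigma(y)$ is a Brownian motion with bounded drift, and it has the same sign as $X-a$. By Girsanov's theorem, the laws of $\sgn(X-a)$ on a compact subinterval of $(0,\infty)$ are equivalent for all such $\sigma$. So Theorem~\ref{thm:id} has no counterpart for these equations.

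\subsection{Level sets that look Gaussian}
Suppose that $\sigma(a+y)=\sigma(a)+O(|y|^s)$ with $s>5/2$. The coupling in Theorem~\ref{thm:eq} shows that the compact set $\{u=a\}\cap Q$ has exactly the same almost sure properties as the level set of the Gaussian equation $Lu=\dot W$. In contrast, consider the main test function of \cite{AAGIV}, $\sigma(y)=\frac18\exp(\sin(4|y-2|))$, at its peak $a=2+\pi/8$. There $\mathcal J_\sigma(a)=(0,-e^2/4)$. Although the slope vanishes, one picture in which this level is crossed rules out every constant coefficient.

\subsection{Discussion}
One can change $\sigma$ at any prescribed point, or change a ratio $\sigma(a_i)/\sigma(a_j)$ with $i\ne j$, while keeping all the pairs $\mathcal J_\sigma(a_i)$ fixed. By Corollary~\ref{cor}, none of these quantities has a consistent estimator based on $\mathsf S(u)$. This remains so on the event that every threshold is crossed.

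Our results concern identifiability, and we do not derive rates for data on a grid. The count in Section~\ref{sec:main} suggests that the exponent $5/2$ in Theorem~\ref{thm:eq} is sharp for non-smooth coefficients. We only prove that $s=2$ is not enough.

\section{Preliminary estimates and auxiliary lemmas}\label{sec:prel}

For $z=(x,t)$ we write $|z|=|x|\vee|t|^{1/2}$. Distances and H\"older norms refer to this parabolic metric, and for a set $|\cdot|$ denotes its area. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. Constants $C$ may change between occurrences.

\subsection{Walsh integrals and small ball bounds}
Let $(\mathscr F_t)$ be the filtration of the noise, let $p_t$ be the centered Gaussian density of variance $t$, and set $\Gamma_z(z')=p_{t-t'}(x-x')\II_{t'<t}$ for $z,z'\in\R^2$. Stochastic integrals \cite{Walsh} always extend over $\R\times[0,T]$. Thus
\[
u(z)=(p_t*u_0)(x)+\int\Gamma_z\,\sigma(u)\,dW .
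\]
The semigroup property gives
\begin{equation}\label{eq:V}
\|\Gamma_z-\Gamma_{z'}\|^2_{L^2(\R^2)}=V(z-z'),\qquad V(x,t):=(p_{|t|}*|\cdot|)(x)=|x|+\int_0^{|t|}p_r(x)\,dr .
\end{equation}
In particular $V(z)\le2|z|$ and $V(0,t)=\sqrt{2|t|/\pi}$.

Let $X$ be predictable with $|X|\le1$, and let $I(z)=\int\Gamma_zX\,dW$. By the Burkholder--Davis--Gundy (BDG) inequality, $\|I(z)-I(z')\|_p\le C_p|z-z'|^{1/2}$, and $u$ obeys a bound of the same form. By Kolmogorov's criterion, the H\"older norms of $I$ of order $\gamma<1/2$ on compact sets have moments bounded independently of $X$. If $X$ is supported in a box $B$ of size $3r\times2r^2$, then $I$ vanishes at the bottom of $B$, and rescaling gives
\begin{equation}\label{eq:box}
\big\|\sup\nolimits_B|I|\big\|_p\le C_pr^{1/2}.
\end{equation}

\begin{lemma}\label{lem:small}
Let $(\sigma,u_0)$ be admissible and $t_0>0$. The following bounds hold uniformly in $t\in[t_0,T]$ and $b\in(0,1]$.
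\begin{enumerate}
\item[(a)] For $\nu<1$, we have $\PP(|u(x,t)-a|\le b)\le Cb^\nu$, uniformly in $x$ and in the $\mathscr F_{t-t_0}$-measurable random variable $a$.
\item[(b)] For fixed distinct $x_1,\dots,x_m$, we have $\PP(\max_j|u(x_j,t)|\le b)\le Cb^{m/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $b$ is small. Put $\rho=b^{2/3}$ and $t'=t-\rho^4$, and write
\[
u(x,t)=M+\sigma(u(x,t'))Z+R,\qquad M=\E[u(x,t)\mid\mathscr F_{t'}],\qquad Z=\int_{t'}^t\!\int_\R\Gamma_{(x,t)}\,dW .
\]
Here $Z$ is independent of $\mathscr F_{t'}$ and Gaussian with variance $\rho^2/\sqrt\pi$. The BDG inequality gives $\|R\|_p\le C_p\rho^2$ and $\|u(x,t)-M\|_p\le C_p\rho$. Fix a small $\eps>0$. Outside an event whose probability is smaller than any power of $b$, we have $|R|\le b$ and $|u(x,t)-M|\le\rho^{1-\eps}/3$. Conditioning on $\mathscr F_{t'}$, we obtain
\begin{align*}
\PP(|u(x,t)-a|\le b)&\le Cb^{1/3}\,\PP\big(|M-a|\le\tfrac23\rho^{1-\eps}\big)+Cb\\
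&\le Cb^{1/3}\,\PP\big(|u(x,t)-a|\le\rho^{1-\eps}\big)+Cb .
\end{align*}
Hence (a) with exponent $\nu$ implies (a) with exponent $\frac13+\frac23(1-\eps)\nu$. Starting from $\nu=0$, the iterates tend to $1/(1+2\eps)$, which proves (a).

For (b), use the same decomposition at each $x_j$. The covariance matrix of $(Z_j/\rho)_j$ tends to a positive multiple of the identity, so a single conditioning gives the bound $C(b/\rho)^m$.
\end{proof}

\subsection{Malliavin calculus}\label{sec:mall}
In this subsection $u_0=0$, $\sigma\in C_b^\infty$ and $\inf\sigma>0$. Constants depend on $\sigma$ only through $\inf\sigma$ and the supremum norms of $\sigma$ and its derivatives.

Let $\HH=L^2(\R\times[0,T])$. We write $D$ for the Malliavin derivative, $D_vF=\langle DF,v\rangle_\HH$, and $D^*$ for the Skorokhod integral. We use three facts from \cite[Chapter~1]{Nualart}: $D^*$ extends the Walsh integral, it is bounded from $\mathbb D^{N+1,p}(\HH)$ to $\mathbb D^{N,p}$ for $p>1$, and
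\begin{equation}\label{eq:prod}
F\,D^*v=D^*(Fv)+D_vF .
\end{equation}
For real or $\HH$-valued $X$, the notation $X=O_\infty(m)$ means that $\|X\|_{N,p}\le C_{N,p}\,m$ for all $N\ge0$ and $p\ge2$. It is known that $u(z)=O_\infty(1)$ uniformly on $\R\times[0,T]$, and that
\begin{equation}\label{eq:Du}
D_{z'}u(z)=\Gamma_z(z')\sigma(u(z'))+\int\Gamma_z\,\sigma'(u)\,D_{z'}u\,dW,
\end{equation}
see \cite{NQ}. For adapted $X$, differentiating under the integral and applying the BDG and Minkowski inequalities gives
\begin{equation}\label{eq:sob}
\Big\|\int X\,dW\Big\|_{N,p}^2\le C_{N,p}\int\|X(z)\|_{N,p}^2\,dz .
\end{equation}
In particular, $u(z)-u(z')=O_\infty(|z-z'|^{1/2})$.

\begin{lemma}\label{lem:dir}
Let $v=gX$, where $g\in\HH$ is deterministic and $X(z)=O_\infty(1)$ is adapted. Put $\zeta(z)=\langle\Gamma_z\sigma(u),v\rangle_\HH$ and $e=D_vu-\zeta$. Then
\begin{equation}\label{eq:e}
e(z)=\int\Gamma_z\,\sigma'(u)(\zeta+e)\,dW .
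\end{equation}
If $\zeta(z)=O_\infty(m(z))$ for a bounded deterministic function $m$, then
\[
e(z)=O_\infty\big(\sup\nolimits_{z'}\|\Gamma_{z'}m\|_\HH\big),\qquad e(z)-e(z')=O_\infty\big(\|m\|_\infty|z-z'|^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Multiply \eqref{eq:Du} by $v(z')$ and integrate over $z'$. Since $v$ is adapted and $D_{z'}u$ vanishes before time $t'$, the stochastic Fubini theorem gives \eqref{eq:e}. The norms $\|e(z)\|_{N,p}$ are bounded in $z$. By the Leibniz rule,
\[
\|\sigma'(u)e\|_{N,p}\le C\|e\|_{N,p}+C\|e\|_{N-1,2p},
\]
where the last term is absent if $N=0$. The first estimate now follows from \eqref{eq:sob}, Gronwall's lemma with kernel $(t-t')^{-1/2}$, and induction on $N$. It implies $\zeta+e=O_\infty(\|m\|_\infty)$, so the second estimate follows from \eqref{eq:sob} and \eqref{eq:V}.
\end{proof}

\begin{lemma}\label{lem:ibp}
Let $\rho\le1$, $F=(F_1,\dots,F_4)\in(\mathbb D^\infty)^4$ and $R=O_\infty(1)$. Suppose that there are $\HH$-valued $v_1,\dots,v_4=O_\infty(1)$ such that $M=(D_{v_j}F_i)_{i,j}=\mathrm{Id}+O_\infty(\rho)$. Then, for all $N\ge1$ and $g\in C_b^\infty(\R^4)$,
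\[
|\E[\partial_1^Ng(F)R]|\le C_N\|g\|_\infty+C_N\rho^N\max_{j\le N}\|\partial_1^jg\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\theta$ be a smooth function on matrices that equals one for $\|M-\mathrm{Id}\|\le1/4$ and vanishes for $\|M-\mathrm{Id}\|\ge1/2$. Put $v=\theta(M)\sum_j(M^{-1})_{j1}v_j$. Then $v=O_\infty(1)$ and $D_vF=(\theta(M),0,0,0)$. Therefore
\[
\E[\partial_1^jg(F)R]=\E[\partial_1^{j-1}g(F)D^*(Rv)]+\E[\partial_1^jg(F)(1-\theta(M))R].
\]
Here $D^*(Rv)=O_\infty(1)$ and $\PP(\theta(M)\ne1)\le C_N\rho^{2N}$. The claim follows by applying this identity $N$ times.
\end{proof}

\subsection{Two technical lemmas}
Let $\mathcal S_0$ be the set of Schwartz functions whose Fourier transforms vanish near the origin. Each element of $\mathcal S_0$ has its derivative and a primitive in $\mathcal S_0$. We write $\psi_{a,b}(y)=b^{-1}\psi((y-a)/b)$.

Consider random signed measures $\mu$ on $\R$, each with total variation in $L^2(\Omega)$. A family of them is \emph{bounded of order $s$} if, for every $\psi\in\mathcal S_0$,
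\[
\|\langle\mu,\psi_{a,b}\rangle\|_2\le C_\psi b^s\qquad\text{for all $a\in\R$, $b\in(0,1]$ and all $\mu$ in the family.}
\]

\begin{lemma}\label{lem:dens}
Let $(\mu_k)$ be bounded of order $s$, and let $0\le m<s$ be an integer. Then each $\mu_k$ has a density $a\mapsto\mu_k(a)$ of class $C^m_b(\R;L^2(\Omega))$. Suppose also that $\langle\mu_k,\varphi\rangle\to\langle\mu,\varphi\rangle$ in $L^1(\Omega)$ for all Schwartz functions $\varphi$. Then $\mu$ has such a density too, and $\mu_k^{(j)}(0)\to\mu^{(j)}(0)$ in $L^1(\Omega)$ for $j\le m$. If the assumptions hold uniformly in a parameter, then so does the convergence.
\end{lemma}

\begin{proof}
Take a Schwartz function $K$ whose Fourier transform equals one near the origin, and put $\psi=2K(2\,\cdot)-K\in\mathcal S_0$. Then
\[
\langle\mu_k,K_{a,2^{-N}}\rangle=\langle\mu_k,K_{a,1}\rangle+\sum_{0\le l<N}\langle\mu_k,\psi_{a,2^{-l}}\rangle .
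\]
The $j$th derivative in $a$ of the $l$th summand has $L^2$-norm at most $C2^{-l(s-j)}$. Hence the series converges in $C_b^m(\R;L^2(\Omega))$, uniformly in $k$. The left side is a mollification of $\mu_k$, so the limit is a density of $\mu_k$. By Fatou's lemma, $\mu$ is bounded of order $s$ as well, and we can let $k\to\infty$ term by term.
\end{proof}

The identification of both invariants rests on the fact that the next integral is not zero. The same factor $\pi-3$ is known from the short-time third cumulant of the KPZ equation \cite{GLRHC}.

\begin{lemma}\label{lem:pi}
For $z_0=(0,0)$ and $z_1=(0,1)$,
\[
\int_{\R^2}(\Gamma_{z_1}-\Gamma_{z_0})^2(z)\,\big(V(z-z_0)-V(z-z_1)\big)\,dz=\frac{\pi-3}{3\pi}.
\]
\end{lemma}

\begin{proof}
Since $p_ap_b=p_{a+b}(0)\,p_{ab/(a+b)}$, we have, for $a,b,c>0$,
\[
\pi\int_\R p_a(x)p_b(x)V(x,c)\,dx=\frac{\sqrt{ab+bc+ca}}{a+b}.
\]
We compute $\pi$ times the integral in the statement. The times $t=1-r\in(0,1)$ contribute
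\[
\frac12\int_0^1\big(\sqrt{2/r-1}-\sqrt3\big)\,dr=\frac\pi4+\frac12-\frac{\sqrt3}2 .
\]
Put $P_0=\sqrt{r(3r+2)}$ and $P_1=\sqrt{(r+1)(3r+1)}$. The times $t=-r<0$ contribute
\begin{multline*}
\int_0^\infty\Big(\frac{P_1}{2(r+1)}-\frac{P_0}{2r}+\frac{2(P_1-P_0)}{2r+1}\Big)dr\\
=\Big[\frac32(P_1-P_0)-\frac12\arcsin\frac r{2r+1}-\frac12\arcsin\frac{r+1}{2r+1}\Big]_0^\infty
=\frac{\sqrt3}2-\frac32+\frac\pi{12}.
\end{multline*}
The two contributions add up to $\pi/3-1$.
\end{proof}

\section{Proof of Theorem \ref{thm:id}}\label{sec:proof1}

We use Theorem~\ref{thm:eq}, whose proof in Section~\ref{sec:proof2} is independent of this section. By translation we may take $a=0$. Since $u$ is continuous, the crossing event is determined by $\sgn u\in L^1(Q)$. By Theorem~\ref{thm:eq}, it is therefore enough to construct $\Lambda$ for the two-parameter family
\[
u_0=0,\qquad\sigma(y)=\exp\big(\alpha\sin y+\tfrac12(\beta-\alpha^2)\sin^2y\big),\qquad(\alpha,\beta)\in\R^2,
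\]
for which $\sigma(0)=1$ and $\mathcal J_\sigma(0)=(\alpha,\beta)$. In particular, Section~\ref{sec:mall} applies. All bounds and limits in this section are uniform for $(\alpha,\beta)$ in bounded sets.

\subsection{The idea of the proof}
Let $\ell(a)$ be the occupation density of $u$. Counting sign changes over short time steps gives $\sigma\ell$ at the observed level. Next, one may stand at a typical point of the level set and ask whether $u$ is more often above the level a moment later than a moment earlier. For constant $\sigma$ there is no preference to first order. In general there is one, proportional to $(\pi-3)\sigma'\ell$.

The second invariant does not require a second order expansion. It turns out that the picture at one level also determines the derivatives of both statistics with respect to the level. We prove that the statistics converge together with these derivatives, and differentiating $\sigma'\ell$ produces $\sigma''$.

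\subsection{Main propositions and proof of Theorem \ref{thm:id}}\label{sec:decomp1}
A random variable $X$, defined for each $(\alpha,\beta)$, is called \emph{observable} if there is one Borel function on $L^1(Q)$ that maps $\sgn u$ to $X$ almost surely for all $(\alpha,\beta)$. Sums and products of observable variables are observable. So are $L^1$-limits that are locally uniform in $(\alpha,\beta)$. Indeed, choose a subsequence whose $m$th term has error at most $2^{-m}$ for $|\alpha|+|\beta|\le m$. It converges almost surely for every value of the parameter.

Let $B\subset Q^\circ$ be a compact rectangle and let $\delta>0$ be small. Put
\[
\tau=\pi\delta^4/2,\qquad z^0=z,\qquad z^1=z+(0,\tau),\qquad\xi_z=\delta^{-1}\big(u(z^1)-u(z^0)\big),
\]
so that $V(0,\tau)=\delta^2$. We define random measures $\ell_B$, $A^0_\delta$, $A^1_\delta$ and $N_\delta(a)da$ by
\begin{gather*}
\langle\ell_B,\varphi\rangle=\int_B\varphi(u(z))\,dz,\qquad
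\langle A^i_\delta,\varphi\rangle=\frac1\delta\int_B\varphi(u(z^i))\sgn\xi_z\,dz,\\
N_\delta(a)=\frac1\delta\,\big|\{z\in B:(u(z^0)-a)(u(z^1)-a)<0\}\big| .
\end{gather*}
By Lemma~\ref{lem:small}(a), the map $a\mapsto N_\delta(a)$ is continuous in $L^2(\Omega)$. Integrating $\varphi'$ between $u(z^0)$ and $u(z^1)$ gives
\begin{equation}\label{eq:NA}
\langle N_\delta,\varphi'\rangle=\langle A^1_\delta-A^0_\delta,\varphi\rangle,\qquad\varphi\in C_b^\infty(\R).
\end{equation}
The theorem is deduced from the following five propositions.

\begin{proposition}\label{prop:occ}
Let $\psi\in\mathcal S_0$ and $\eps>0$. Let $R(z)=O_\infty(1)$ be a measurable random field, and let $\Phi$ be one of $1$, $\II_{(0,\infty)}$ and $\II_{(-\infty,0)}$. Then, uniformly in $w\ne0$, $a\in\R$ and $b\in(0,1]$,
\[
\Big\|\int_{Q\cap(Q-w)}\psi_{a,b}(u(z))\,\Phi\big(u(z+w)-u(z)\big)R(z)\,dz\Big\|_2\le Cb^{5/2-\eps}.
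\]
In particular, $\ell_B$ has a density of class $C_b^2(\R;L^2(\Omega))$.
\end{proposition}

\begin{proposition}\label{prop:tight}
The families $(A^0_\delta)_\delta$ and $(A^1_\delta)_\delta$ are bounded of order $9/8$.
\end{proposition}

\begin{proposition}\label{prop:lim}
For $\varphi\in C_b^\infty(\R)$ and $i\in\{0,1\}$, we have, in $L^1(\Omega)$,
\[
\lim_{\delta\to0}\langle A^i_\delta,\varphi\rangle=\sqrt{\frac2\pi}\int_B\Big[\big(i-\tfrac12\big)\sigma\varphi'-\frac{\pi-3}{12}\,\sigma'\varphi\Big](u(z))\,dz .
\]
\end{proposition}

\begin{proposition}\label{prop:obs}
Let $j\in\{0,1\}$. Suppose that $\ell_E^{(m)}(0)$ is observable for all $m\le j$ and all compact rectangles $E\subset Q^\circ$. Then $(A^0_\delta)^{(j)}(0)$ and $(A^1_\delta)^{(j)}(0)$ are observable.
\end{proposition}

\begin{proposition}\label{prop:pos}
Almost surely, $\ell_B(0)\ne0$ if $u$ takes both signs in $B$.
\end{proposition}

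\begin{proof}[Proof of Theorem \ref{thm:id}]
By \eqref{eq:NA} and Proposition~\ref{prop:tight}, the family $(N_\delta)$ is bounded of order $17/8$, and $N_\delta'=A_\delta^0-A_\delta^1$. Proposition~\ref{prop:lim} and Lemma~\ref{lem:dens} then give, for $j=0,1$ and in $L^1(\Omega)$,
\begin{align}
N_\delta^{(j)}(0)&\to\sqrt{2/\pi}\;(\sigma\ell_B)^{(j)}(0),\label{eq:limN}\\
(A_\delta^0+A_\delta^1)^{(j)}(0)&\to-\frac{\pi-3}6\sqrt{2/\pi}\;(\sigma'\ell_B)^{(j)}(0).\label{eq:limA}
\end{align}
We use these limits in three steps, each valid for all $B$.

First, $N_\delta(0)$ is observable by its definition. By \eqref{eq:limN} with $j=0$, so is $\ell_B(0)$.

Second, Proposition~\ref{prop:obs} now shows that $A^0_\delta(0)$ and $A^1_\delta(0)$ are observable. Applying \eqref{eq:limA} with $j=0$ to their sum, we see that $\alpha\ell_B(0)$ is observable. Applying \eqref{eq:limN} with $j=1$ to their difference, we see that $\alpha\ell_B(0)+\ell_B'(0)$ is observable. Hence $\ell_B'(0)$ is observable.

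Third, Proposition~\ref{prop:obs} and \eqref{eq:limA}, both with $j=1$, show that $\beta\ell_B(0)+\alpha\ell_B'(0)$ is observable.

When $\ell_B(0)\ne0$, these variables determine $\alpha$ and $\beta$. Enumerate the rectangles $B\subset Q^\circ$ with rational corners. Let $\Lambda$ be the pair obtained from the first one with $\ell_B(0)\ne0$, and let $\Lambda=(0,0)$ if there is none. By Proposition~\ref{prop:pos}, such a rectangle exists almost surely when $u$ crosses $0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:occ}}
We may assume that $b$ and $\eps$ are small. Let $\psi$ be any Schwartz function. Summing the bound of Lemma~\ref{lem:small}(a) over intervals of length $b$ gives $\E|\psi((u(z)-a)/b)|^p\le Cb^\nu$ for all $p\ge1$ and $\nu<1$. By H\"older's inequality,
\begin{equation}\label{eq:one}
\|\psi_{a,b}(u(z))X\|_2\le Cb^{-1/2-\eps},\qquad z\in Q,
\end{equation}
whenever $X$ has bounded moments of all orders.

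Put $\rho=b^{1-\eps}$ and $r=\rho^2$. Write the second moment in the proposition as a double integral over $(z_1,z_3)$, and set $z_2=z_1+w$ and $z_4=z_3+w$. The pairs for which $\dist(\{z_1,z_2\},\{z_3,z_4\})\le r$ have measure at most $Cr^3$. By \eqref{eq:one}, they contribute at most $Cb^{5-8\eps}$. We show that the other pairs contribute less than any power of $b$.

Fix such a pair. Put $\bar\rho=\rho\wedge|w|^{1/2}$ and
\[
F=\Big(\frac{u(z_1)}\rho,\ \frac{u(z_2)-u(z_1)}{\bar\rho},\ \frac{u(z_3)}\rho,\ \frac{u(z_4)-u(z_3)}{\bar\rho}\Big).
\]
Take a smooth $\omega$ supported in $\{|z|<1\}$ with $\omega(0)=1$, and let $\omega_{z,r}$ be its parabolic rescaling with center $z$ and radius $r$. Define
\[
\zeta_1=\rho\,(\omega_{z_1,r}+\omega_{z_2,r}-\omega_{z_1,r}\,\omega_{z_2,r}),\qquad\zeta_2=\bar\rho\,\omega_{z_2,\bar\rho^2},
\]
and define $\zeta_3,\zeta_4$ in the same way from $z_3,z_4$. Substituting $\zeta_j$ for $u$ in $F$ gives the $j$th unit vector. By scaling,
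\[
\|L\zeta_j\|_\HH\le C,\qquad\|\zeta_j\|_\infty\le C\rho,\qquad\sup\nolimits_z\|\Gamma_z\zeta_j\|_\HH\le C\rho^2 .
\]
Thus $v_j=L\zeta_j/\sigma(u)=O_\infty(1)$. Since $\langle\Gamma_z,L\zeta_j\rangle_\HH=\zeta_j(z)$, Lemma~\ref{lem:dir} gives $D_{v_j}u=\zeta_j+e_j$, where
\[
e_j(z)=O_\infty(\rho^2),\qquad e_j(z+w)-e_j(z)=O_\infty\big(\rho^2\wedge\rho|w|^{1/2}\big)=O_\infty(\rho\bar\rho).
\]
It follows that $(D_{v_j}F_i)_{i,j}=\mathrm{Id}+O_\infty(\rho)$.

Suppose for the moment that $\Phi\in C_b^\infty$ and $|\Phi|\le1$. Choose $\Psi\in\mathcal S_0$ with $\Psi^{(N)}=\psi$. We apply Lemma~\ref{lem:ibp}, with the weight $R(z_1)R(z_3)$, to
\[
g(y)=\Psi\Big(\frac{\rho y_1-a}b\Big)\Phi(\bar\rho y_2)\,\psi\Big(\frac{\rho y_3-a}b\Big)\Phi(\bar\rho y_4).
\]
After dividing by $b^2(\rho/b)^N$, we find that the integrand of the double integral is at most
\[
C_Nb^{-2}\big((b/\rho)^N+\rho^N\big)
\]
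in absolute value. No derivative of $\Phi$ enters this bound, so it extends to the indicator functions by bounded pointwise approximation. Since $N$ and $\eps$ are arbitrary, the estimate follows. For the last claim, take $\Phi=1$, $R=\II_B$ and a small $w$, and use Lemma~\ref{lem:dens}. \qed

\subsection{Proof of Propositions \ref{prop:tight} and \ref{prop:lim}}
Both proofs use one decomposition, which we derive first. For $z=(x,t)\in B$, put
\[
k_z=\delta^{-1}(\Gamma_{z^1}-\Gamma_{z^0}),\qquad v_z=k_z\sigma(u).
\]
Then $\|k_z\|_{L^2(\R^2)}=1$ and $\xi_z=D^*v_z$. We often omit the index $z$. If $r=t+\tau-t'\ge2\tau$, then $|k(x',t')|\le C\delta^3r^{-1}p_{2r}(x-x')$. For $r<2\tau$, we bound the two heat kernels separately. This gives
\begin{gather}
\int_{t'>0}|k_z(z')|\,dz'+\sup_{z':\,t'>0}\int_B|k_z(z')|\,dz\le C\delta^3\log(1/\delta),\label{eq:k1}\\
\int k^2(z')\,|z'-z|\,dz'\le C\delta^2,\qquad\int_{t'<0}k^2(z')\,dz'\le C\delta^6,\label{eq:k2}\\
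\int_{-\infty}^{t+\tau}\sup_{x'}|k(x',t')|\,(t+\tau-t')^{j/4}\,dt'\le C\delta^{1+j},\qquad j=0,1.\label{eq:k3}
\end{gather}

Write $J=D_vu=\zeta+e$ as in Lemma~\ref{lem:dir}. We may take $m(z')=\langle\Gamma_{z'},|k|\rangle_\HH$ there. By \eqref{eq:k3} and \eqref{eq:k1}, on $\R\times[0,T]$ we have $m\le C\delta$ and $\int m\le C\delta^3\log(1/\delta)$. The heat kernel belongs to $L^{8/3}(\R\times[0,T])$, so $\|\Gamma_{z'}m\|_\HH\le C\|m\|_{L^8}\le C\delta^{9/8}$. Hence
\begin{equation}\label{eq:J}
J(z')=O_\infty(\delta),\qquad e(z')=O_\infty(\delta^{9/8}).
\end{equation}
Let $\bar u$, $\bar J$ and $\bar\Gamma$ be the averages of $u(z^i)$, $J(z^i)$ and $\Gamma_{z^i}$ over $i=0,1$. Put $\bar\sigma=\sigma(\bar u)$ and $\eta=\xi/\bar\sigma$, so that $\eta=O_\infty(1)$. By \eqref{eq:e},
\begin{equation}\label{eq:Dxi}
D_v\xi=\int_{t'>0}k^2\sigma^2(u)\,dz'+\int k\,\sigma'(u)J\,dW .
\end{equation}
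Together with \eqref{eq:k2}, \eqref{eq:J} and \eqref{eq:sob}, this yields
\[
\Theta:=\delta^{-1}(D_v\xi-\bar\sigma^2)=O_\infty(1).
\]

The function
\[
f(y)=e^{y^2/2}\int_{|y|}^\infty e^{-r^2/2}\,dr=\int_0^\infty e^{-|y|r-r^2/2}\,dr
\]
solves Stein's equation $yf(y)-f'(y)=\sgn y$ for $y\ne0$. It is Lipschitz, and its restriction to either half-line extends to a function in $C_b^\infty(\R)$. By Lemma~\ref{lem:small}(a), $\eta\ne0$ almost surely, so the chain rule applies to $f(\eta)$. Put $F_z=\varphi(u(z^i))f(\eta)/\bar\sigma$. Then
\[
\varphi(u(z^i))\sgn\xi=F_z\,D^*v-\varphi(u(z^i))f'(\eta).
\]
Applying \eqref{eq:prod} and integrating over $B$, we obtain
\begin{equation}\label{eq:decomp}
\langle A^i_\delta,\varphi\rangle=\frac1\delta D^*\Big(\int_BF_zv_z\,dz\Big)+\int_B\varphi(u(z^i))R_1\,dz+\int_B\varphi'(u(z^i))R_2\,dz,
\end{equation}
where
\[
R_1=\frac{f'(\eta)\,\Theta}{\bar\sigma^2}-\frac{(f(\eta)+\eta f'(\eta))\,\sigma'(\bar u)}{\bar\sigma^2}\,\frac{\bar J}\delta,\qquad R_2=\frac{f(\eta)}{\bar\sigma}\,\frac{J(z^i)}\delta .
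\]
Each of $R_1$ and $R_2$ has the form $\II_{\xi>0}\,O_\infty(1)+\II_{\xi<0}\,O_\infty(1)$. By the continuity of $D^*$, Minkowski's inequality and \eqref{eq:k1}, the $L^2$-norm of the first term in \eqref{eq:decomp} is at most
\begin{equation}\label{eq:skor}
\frac C\delta\,\Big\|\int_B|k_z|\,dz\Big\|_\HH\sup_{z,z'}\|F_z\sigma(u(z'))\|_{1,2}\le C\delta^2\log(1/\delta)\sup_{z,z'}\|F_z\sigma(u(z'))\|_{1,2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
Let $\varphi=\psi_{a,b}$ with $\psi\in\mathcal S_0$. We use Proposition~\ref{prop:occ} with base point $z^i$ and $w=(0,\pm\tau)$. If $\delta\ge b^{4/3}$, it gives directly
\[
\|\langle A^i_\delta,\varphi\rangle\|_2\le C\delta^{-1}b^{5/2-\eps}\le Cb^{7/6-\eps}.
\]
If $\delta<b^{4/3}$, we apply it to the last two terms in \eqref{eq:decomp}. Since $\varphi'=b^{-1}(\psi')_{a,b}$, their norms are at most $Cb^{3/2-\eps}$. By \eqref{eq:one}, the supremum in \eqref{eq:skor} is at most $Cb^{-3/2-\eps}$. So the first term has norm at most $Cb^{8/3-3/2-2\eps}=Cb^{7/6-2\eps}$. As $7/6>9/8$, the claim follows.
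\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lim}]
For fixed $\varphi$, the first term in \eqref{eq:decomp} tends to zero by \eqref{eq:skor}. In the rest of the proof, $o(1)$ denotes a term that tends to zero in every $L^p(\Omega)$, uniformly in $z\in B$. We write $W(g)=\int g\,dW$.

We begin with a freezing property, as in \cite{PT}. Call $g_z$ a \emph{rescaled kernel} if
\[
g_z(x',t')=\tau^{-3/4}g^\circ\big((x'-x)/\sqrt\tau,\ (t'-t)/\tau\big)
\]
for a fixed $g^\circ\in L^2(\R^2)$. For such a kernel and a bounded Lipschitz function $G$,
\begin{equation}\label{eq:freeze}
\int g_z\,G(u)\,dW=G(u(z))\,W(g_z)+o(1).
\end{equation}
If $g^\circ$ has compact support, this follows by comparing both sides with $G(u(x,t-C\tau))W(g_z)$ for a large $C$. The general case follows by approximating $g^\circ$ in $L^2(\R^2)$ and using the BDG inequality.

Next, put $q(z')=\int_{\R^2}\Gamma_{z'}k$. The integral converges absolutely by \eqref{eq:k3}. We have
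\[
2\delta\int_{\R^2}\bar\Gamma k=\lim_{S\to\infty}\int_S^{S+\tau}(4\pi r)^{-1/2}\,dr=0 .
\]
Polarization in \eqref{eq:V} therefore gives
\begin{equation}\label{eq:q}
q(z')=\langle\Gamma_{z'}-\bar\Gamma,k\rangle_{L^2(\R^2)}=\frac{V(z'-z^0)-V(z'-z^1)}{2\delta},\qquad q(z^i)=\big(i-\tfrac12\big)\delta .
\end{equation}
For $0\le t'\le t+\tau$, the moment bounds on the increments of $u$ and \eqref{eq:k3} with $j=1$ show that $\|\zeta(z')-\sigma^2(u(z'))q(z')\|_p\le C_p\delta^2$. With \eqref{eq:J}, we get, uniformly in such $z'$,
\begin{equation}\label{eq:Jlim}
\delta^{-1}J(z')=\sigma^2(u(z'))\,\delta^{-1}q(z')+o(1).
\end{equation}
In particular, $\delta^{-1}\bar J=o(1)$.

We now expand $\sigma^2$ around $\bar u$ in \eqref{eq:Dxi}. By \eqref{eq:k2}, the Taylor remainder and the negative times are negligible. Using $u(z')-\bar u=\int(\Gamma_{z'}-\bar\Gamma)\sigma(u)\,dW$ and \eqref{eq:Jlim}, we find
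\[
\Theta=2(\sigma\sigma')(\bar u)\int g_1\,\sigma(u)\,dW+\int g_2\,(\sigma'\sigma^2)(u)\,dW+o(1),
\]
where
\[
g_1=\delta^{-1}\int_{\R^2}k^2(z')(\Gamma_{z'}-\bar\Gamma)\,dz',\qquad g_2=\delta^{-1}kq .
\]
The functions $k$, $g_1$ and $g_2$ are rescaled kernels. The last two are square integrable by \eqref{eq:k2} and \eqref{eq:k3}. Put $g=2g_1+g_2$. By \eqref{eq:freeze},
\[
\eta=W(k)+o(1),\qquad\Theta=(\sigma^2\sigma')(u(z))\,W(g)+o(1).
\]
The function $f'$ is bounded and uniformly continuous on each open half-line, and $W(k)$ has a bounded density. Consequently,
\[
R_1=\sigma'(u(z))\,f'(W(k))\,W(g)+o(1),\qquad R_2=\big(i-\tfrac12\big)\sigma(u(z))\,f(W(k))+o(1).
\]

By \eqref{eq:q}, scaling and Lemma~\ref{lem:pi},
\[
\langle g,k\rangle_{L^2(\R^2)}=\frac3\delta\int k^2q=\frac{3\tau}{2\delta^4}\cdot\frac{\pi-3}{3\pi}=\frac{\pi-3}4 .
\]
For a standard Gaussian $Z$, we have $\E f(Z)=\sqrt{2/\pi}$ and $\E[Z^2f(Z)]=\frac23\sqrt{2/\pi}$. Stein's equation then gives $\E[Zf'(Z)]=-\frac13\sqrt{2/\pi}$. Hence
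\[
\E[f'(W(k))W(g)]\to-\frac{\pi-3}{12}\sqrt{2/\pi},\qquad\E f(W(k))\to\sqrt{2/\pi}.
\]

It remains to replace the Gaussian factors by these limits. Let $\Xi_z$ be either $f'(W(k_z))W(g_z)$ or $f(W(k_z))$, minus its limiting mean. It has bounded moments of all orders. Rescaled kernels centered at two distinct points become orthogonal as $\delta\to0$. Thus $\E[\Xi_z\Xi_{z'}]\to0$ for $z\ne z'$, and so $\int_E\Xi_z\,dz\to0$ in $L^2(\Omega)$ for every rectangle $E\subset B$. If $G$ is bounded and Lipschitz, then $z\mapsto G(u(z))$ can be approximated in $L^2(\Omega)$, uniformly on $B$, by bounded random step functions. Therefore $\int_BG(u(z))\Xi_z\,dz\to0$ in $L^1(\Omega)$. Taking $G=\sigma'\varphi$ and $G=\sigma\varphi'$ in \eqref{eq:decomp} finishes the proof.
\end{proof}

\subsection{Proof of Propositions \ref{prop:obs} and \ref{prop:pos}}

\begin{proof}[Proof of Proposition \ref{prop:obs}]
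We treat $A^0_\delta$ and put $w=(0,\tau)$. For $-A^1_\delta$, replace $(B,w)$ by $(B+w,-w)$. Divide $B$ into $l^2$ congruent rectangles $E$, and define
\[
\langle\mu_l,\varphi\rangle=\sum_E\frac1{|E|}\int_E\int_{E+w}\varphi(u(z))\sgn\big(u(z')-u(z)\big)\,dz'\,dz .
\]
Substitute $z'=z+w'$. The shift $w'$ ranges over a set of area $4|E|$. For each $w'$, the remaining integral is covered by Proposition~\ref{prop:occ}, with the deterministic weight $R(z)=\sum_E\II_E(z)\II_{E+w}(z+w')\in[0,1]$. Thus $(\mu_l)_l$ is bounded of order $2$.

For every $b>0$,
\begin{multline*}
\E\big|\sgn(u(z')-u(z))-\sgn(u(z+w)-u(z))\big|\\
\le2\,\PP\big(|u(z+w)-u(z)|\le b\big)+2\,\PP\big(|u(z')-u(z+w)|>b\big).
\end{multline*}
By Lemma~\ref{lem:small}(a) with $t_0=\tau$, it follows that $\langle\mu_l,\varphi\rangle\to\delta\langle A^0_\delta,\varphi\rangle$ in $L^1(\Omega)$ as $l\to\infty$. Lemma~\ref{lem:dens} gives $\mu_l^{(j)}(0)\to\delta(A^0_\delta)^{(j)}(0)$.

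Now put $S_E(a)=\int_E\sgn(u(z)-a)\,dz$. Then $S_E(0)$ is observable, and $S_E'=-2\ell_E$ in the sense of $L^2(\Omega)$. By the definition of the occupation measure, $\mu_l$ has the density $\sum_E|E|^{-1}\ell_E(a)S_{E+w}(a)$. This expression is continuously differentiable in $L^1(\Omega)$, so it agrees at every $a$ with the density from Lemma~\ref{lem:dens}. Therefore
\[
\mu_l(0)=\sum_E\frac{\ell_E(0)S_{E+w}(0)}{|E|},\qquad
\mu_l'(0)=\sum_E\frac{\ell_E'(0)S_{E+w}(0)-2\ell_E(0)\ell_{E+w}(0)}{|E|}.
\]
By the assumption, $\mu_l^{(j)}(0)$ is observable, and hence so is its limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pos}]
Write $B=I\times I'$. We first show that, almost surely, there is no $t\in I'$ with $u(\cdot,t)\equiv0$ on $I$. Fix $15$ points in $I$ and a grid of mesh $b^{9/2}$ in $I'$. The paths of $u$ are H\"older continuous in time with an exponent larger than $2/9$. So if such a $t$ exists, then for all small $b$ there is a grid time at which $|u|\le b$ at all $15$ points. By Lemma~\ref{lem:small}(b), this has probability at most $Cb^{5-9/2}$, which tends to zero.

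Suppose now that $u$ takes both signs in $B$. The relatively open sets $\{t:\max_Iu(\cdot,t)>0\}$ and $\{t:\min_Iu(\cdot,t)<0\}$ are non-empty and cover $I'$, so they intersect. Hence $u(\cdot,t)$ has a zero in $I$ for all $t$ in some interval. Since $u$ is H\"older continuous of order $2/5$ in space, there is a random $c>0$ such that
\[
|\{z\in B:|u(z)|\le b\}|\ge cb^{5/2}\qquad\text{for all small }b .
\]
On the other hand, the left side equals $\int_{-b}^b\ell_B(a)\,da$. By Proposition~\ref{prop:occ}, it differs from $2b\,\ell_B(0)$ by $O(b^3)$ in $L^2(\Omega)$. On $\{\ell_B(0)=0\}$, these two statements are compatible only on a null set.
\end{proof}

\section{Proof of Theorem \ref{thm:eq}}\label{sec:proof2}

In this section the two models are only assumed to be admissible and to satisfy \eqref{eq:contact}. We may take $s<3$. Since $s>5/2$, we can fix $\gamma\in(0,1/2)$ such that
\[
\nu:=4/\gamma-2(s+1)\in(0,1).
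\]

\subsection{The idea of the proof}
Think of one threshold $a_1=0$ with $\lambda_1=1$. We drive both equations by the same noise, and we pull the second solution $v$ towards $u$ at a rate of about $|u|^{-4}$. Where $|u|\approx\varrho$, the difference $v-u$ is then forgotten after a time $\varrho^4$, which is also the time that $u$ needs to move by $\varrho$. During this time the mismatch $\varrho^s$ of the coefficients creates a difference of size $\varrho^{s+1}$. This is too small to change the sign. The drift has size $|u|^{s-3}$, and for $s>5/2$ it is square integrable. Girsanov's theorem then removes it.

\subsection{The coupling and proof of Theorem \ref{thm:eq}}
Choose an increasing $C^1$ bijection $G:\R\to\R$, with bounded derivative, such that $G(a_i+y)=a_i+\lambda_iy$ for small $|y|$. Put $d(y)=1\wedge\min_i|y-a_i|$. There are $c_0,C>0$ such that, for all $y$ and $i$,
\begin{gather}
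|G(y)-a_i|\ge2c_0\,d(y),\label{eq:G1}\\
|\tilde\sigma(G(y))-\lambda_i\sigma(y)|+|G'(y)-\lambda_i|\le C(1\wedge|y-a_i|)^s.\label{eq:G2}
\end{gather}
Fix $d_0\in(0,1]$ so small that the rectangle $Q'=\{z:\dist(z,Q)\le2d_0\}$ lies in $\R\times(0,T)$. For parameters $A,\kappa>0$ and $\eta\in(0,1]$, define
\[
\varrho(z)=\eta+d(u(z))+A\dist(z,Q),\qquad U=100\,\kappa^{-2}(\varrho/2)^{-2/\gamma}\,\II_{Q'} .
\]
Let $v$ be the mild solution of
\begin{equation}\label{eq:v}
Lv=\tilde\sigma(v)\dot W-Uw,\qquad w:=v-G(u),\qquad v(\cdot,0)=\tilde u_0,
\end{equation}
where $W$ is the noise that drives $u$. The field $U$ is predictable and, for fixed parameters, bounded. Hence Picard iteration gives a unique solution, and it is continuous.

\begin{proposition}\label{prop:barrier}
For every $\eps>0$ there are $A$ and $\kappa$ such that, for all $\eta\in(0,1]$,
\[
\PP\big(|w|\le c_0\varrho^{s+1}\text{ on }Q'\big)\ge1-\eps .
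\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
Apply Proposition~\ref{prop:barrier} with $\eps/2$, and put $\theta=Uw/\tilde\sigma(v)$. On the event in the proposition,
\[
\int\theta^2\,dz\le C\int_{Q'}\varrho^{-\nu}\,dz\le C\int_{Q'}d(u(z))^{-\nu}\,dz .
\]
The right side does not depend on $\eta$, and it has finite expectation by Lemma~\ref{lem:small}(a). So there is a number $N$, independent of $\eta$, such that with probability at least $1-\eps$ the event in the proposition occurs and $\int\theta^2\,dz<N$.

Let $v_\eta$ solve \eqref{eq:v} with the drift switched off from the first time $t$ at which $\int_0^t\int_\R\theta^2$ reaches $N$. On the event just described, $v_\eta=v$. By Girsanov's theorem and uniqueness in law, $v_\eta$ has the law of $\tilde u$ under an equivalent measure $\tilde\PP$ that satisfies $\tilde\E[(d\PP/d\tilde\PP)^2]\le e^N$. The Cauchy--Schwarz inequality gives
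\begin{equation}\label{eq:ac}
\PP(v_\eta|_Q\in\mathcal O)\le e^{N/2}\,\PP(\tilde u|_Q\in\mathcal O)^{1/2}
\end{equation}
for all Borel sets $\mathcal O\subset C(Q)$.

In particular, the pairs $(u|_Q,v_\eta|_Q)$ are tight. Let $(u,v)$ now denote a limit in law along a sequence $\eta\to0$. The bound \eqref{eq:ac} passes to $v$ for open sets, and then for all Borel sets by outer regularity. Thus the law of $v$ is absolutely continuous with respect to that of $\tilde u|_Q$.

For each $\eta_0>0$, the condition $|v-G(u)|\le c_0(\eta_0+d(u))^{s+1}$ on $Q$ defines a closed set. By the portmanteau theorem, it holds in the limit with probability at least $1-\eps$. Let $\eta_0\downarrow0$ and use \eqref{eq:G1}. With probability at least $1-\eps$,
\[
|v-G(u)|\le c_0\,d(u)^{s+1}\le\tfrac12|G(u)-a_i|\qquad\text{on $Q$, for all }i .
\]
On this event, $\sgn(v-a_i)=\sgn(G(u)-a_i)=\sgn(u-a_i)$ at every point of $Q$. This is the required coupling.

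A null set for the law of $\mathsf S(\tilde u)$ therefore has probability at most $\eps$ under the law of $\mathsf S(u)$, and $\eps$ is arbitrary. Since \eqref{eq:contact} is symmetric in the two models, the laws are equivalent.
\end{proof}

\subsection{Proof of Proposition \ref{prop:barrier}}

\emph{Step 1: a bound that does not depend on the parameters.} Put
\[
X(z)=(p_t*\tilde u_0)(x)+\int\Gamma_z\,\tilde\sigma(v)\,dW .
\]
For each path, $v-X$ is the bounded mild solution of $(L+U)(v-X)=U(G(u)-X)$ with zero initial value. Since $U\ge0$ is supported in $Q'$, the Feynman--Kac formula gives $|v-X|\le\sup_{Q'}|G(u)-X|$. Hence
\[
\sup\nolimits_{Q'}|w|\le2\sup\nolimits_{Q'}|G(u)-X| .
\]
As $\tilde\sigma$ is bounded, the moments of the right side are bounded independently of $A$, $\kappa$ and $\eta$. So there is $R$, independent of these parameters, such that with probability at least $1-\eps/2$,
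\begin{equation}\label{eq:good1}
|w(z)|\le R\quad\text{and}\quad|u(z)-u(z')|\le R|z-z'|^\gamma\qquad\text{for all }z,z'\in Q'.
\end{equation}
Fix $A$ with $c_0(Ad_0)^{s+1}>R$. From now on, constants may depend on $\eps$, $R$ and $A$, but not on $\kappa$ or $\eta$. There is $C_1\ge R$ such that, under \eqref{eq:good1}, we have $\varrho\le C_1$ and $|\varrho(z)-\varrho(z')|\le C_1|z-z'|^\gamma$ on $Q'$.

\emph{Step 2: local bounds on the noise.} Put $H_i=\tilde\sigma(v)-\lambda_i\sigma(u)$. By \eqref{eq:G2} and the Lipschitz continuity of $\tilde\sigma$, there is $C_2$ such that, at any point and for any $\varrho_*\in(0,C_1]$,
\begin{equation}\label{eq:H}
|w|\le c_0(2\varrho_*)^{s+1}\ \text{ and }\ 1\wedge|u-a_i|\le2\varrho_*\qquad\Longrightarrow\qquad|H_i|\le C_2\varrho_*^s .
\end{equation}
For $r\in\{1,\frac12,\frac14,\dots\}$, set $m_r=C_2(2r/\kappa)^{\gamma s}$. For each box $B=[jr,(j+3)r]\times[lr^2,(l+2)r^2]\subset Q'$ with $j,l\in\mathbb Z$, and for each $i$, define
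\[
Y_{B,i}(z)=\int\Gamma_z\,\II_B\,H_i\,\II_{|H_i|\le m_r}\,dW .
\]
There are at most $Cr^{-3}$ boxes of size $r$. We apply \eqref{eq:box} with $p(1/2-\gamma)>3$, Markov's inequality and a union bound. This gives $R'$, independent of $\kappa$ and $\eta$, such that with probability at least $1-\eps/2$,
\begin{equation}\label{eq:good2}
\sup\nolimits_B|Y_{B,i}|\le R'm_rr^\gamma\qquad\text{for all $r$, $B$ and $i$.}
\end{equation}

A stochastic integral vanishes almost surely on the event that its integrand vanishes. We use this in the weak forms of the equations, for a countable dense set of test functions. It follows that, almost surely and for all $B$ and $i$,
\begin{equation}\label{eq:local}
L(v-\lambda_iu-Y_{B,i})=-Uw\quad\text{in every open subset of $B$ on which }|H_i|\le m_r .
\end{equation}
The right side is H\"older continuous in $Q'$. By interior regularity, \eqref{eq:local} holds in the classical sense.

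\emph{Step 3: the maximum principle.} Fix a path for which \eqref{eq:good1}, \eqref{eq:good2} and \eqref{eq:local} hold. Suppose that the compact set $\{z\in Q':|w|\ge c_0\varrho^{s+1}\}$ is not empty. Let $z_*=(x_*,t_*)$ be a point of it with the smallest time, and put $\varrho_*=\varrho(z_*)$. By the choice of $A$, we have $\dist(z_*,Q)<d_0$. By continuity, $|w|\le c_0\varrho^{s+1}$ on $Q'\cap\{t\le t_*\}$.

Assume that $\kappa$ is so small that $C_1(3\kappa)^\gamma\le1/2$ and $3\kappa C_1^{1/\gamma}\le d_0$. Choose the dyadic $r$ with
\[
\tfrac12\kappa\varrho_*^{1/\gamma}<r\le\kappa\varrho_*^{1/\gamma}.
\]
The cylinder $\mathcal C=[x_*-r,x_*+r]\times[t_*-r^2,t_*]$ is contained in a box $B\subset Q'$ of size $r$, and all points of $B$ are within distance $3r$ of $z_*$. Let $a_i$ be a threshold nearest to $u(z_*)$. On $B$ we then have
\[
\varrho\le2\varrho_*,\qquad1\wedge|u-a_i|\le2\varrho_*,\qquad U\ge100\,\kappa^{-2}\varrho_*^{-2/\gamma}\ge25r^{-2}.
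\]
By \eqref{eq:H}, $|H_i|\le C_2\varrho_*^s\le m_r$ on $\mathcal C$, so \eqref{eq:local} applies in the interior of $\mathcal C$. Put
\[
Y=Y_{B,i}-\big(G(u)-\lambda_iu\big)+\big(G(u)-\lambda_iu\big)(z_*).
\]
Then $w-Y$ differs from $v-\lambda_iu-Y_{B,i}$ by a constant, and therefore
\[
(L+U)(w-Y)=-UY\qquad\text{in the interior of }\mathcal C .
\]
By \eqref{eq:good2}, \eqref{eq:G2} and \eqref{eq:good1}, and since $s+1<4$,
\[
M_Y:=\sup_{\mathcal C}|Y|\le C\varrho_*^sr^\gamma\le C\kappa^\gamma\varrho_*^{s+1},\qquad M_w:=\sup_{\mathcal C}|w|\le16c_0\varrho_*^{s+1}.
\]
Consider the function
\[
\Psi(x,t)=\exp\Big(-\frac{25(t-t_*+r^2)}{r^2}\Big)+\frac{\cosh(5(x-x_*)/r)}{\cosh5}.
\]
It satisfies $(L+U)\Psi\ge0$ in $\mathcal C$, it is at least one on the parabolic boundary of $\mathcal C$, and $\Psi(z_*)<1/64$. The maximum principle gives $|w-Y|\le M_Y+M_w\Psi$ on $\mathcal C$. Consequently,
\[
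|w(z_*)|\le2M_Y+\frac{M_w}{64}\le\Big(C\kappa^\gamma+\frac{c_0}4\Big)\varrho_*^{s+1}.
\]
For a small $\kappa$, chosen independently of $\eta$, the right side is less than $c_0\varrho_*^{s+1}$. This contradicts the choice of $z_*$, and the proposition is proved. \qed

\end{document}
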